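# Qualitative POMDPs over Long Horizons: A Completeness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In an order-of-magnitude POMDP, each probability is specified only as a power of a small quantity $\varepsilon$. We consider horizons that grow as a power of $1/\varepsilon$, so that rare events do occur and policies defined on kappa beliefs are no longer adequate. We prove that finite controllers with ranked transitions are complete for these tasks. They approach the best order of magnitude available to any policy that tolerates small errors in the ranks, even one that knows $\varepsilon$ and has unlimited memory. For each positive tolerance, a suitable controller has size independent of $\varepsilon$ and can be found in exponential time, and the associated decision problem is EXPTIME-complete. Without a given tolerance, no algorithm can even approximate the optimal order of magnitude.

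## 1 Introduction

Planning with Partially Observable Markov Decision Processes (POMDPs) calls for numbers that are seldom available. Bonet and Pearl [4] proposed to replace them by kappa rankings [24], in which an event of rank $k$ has probability of order $\varepsilon^k$. The hope is that a plan derived from the ranks alone will be good by the standard of expected cost. To justify it, one needs a class of qualitative plans with two properties:

(a) *soundness*: the order of magnitude of the cost of a plan does not depend on the omitted numbers, and

(b) *completeness*: no policy does better unless it relies on those numbers.

In [4] the discount factor is a fixed real number, so an event of positive rank hardly ever occurs within the horizon. Maintenance and monitoring tasks are different, because they last long enough for the rare faults to happen. Kappa beliefs are inadequate for such tasks, since they give the same rank to one chance of size $\varepsilon$ and to $1/\varepsilon$ such chances (Example 1). Numerical methods do not yield a qualitative plan either. A grid approximation [18] produces a different controller for each $\varepsilon$, and its size grows as a power of $1/\varepsilon$.

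We show that both properties hold for *ranked controllers*. These are finite automata whose random transitions are themselves given by kappa rankings. Consider a task with $n$ hidden states and horizon $\varepsilon^{-h}$, and let $\tau$ be the error allowed in the ranks. There are three results.

(*i*) Suppose that some policy guarantees cost $\varepsilon^r$ with tolerance $\tau$, for just one sufficiently small $\varepsilon$. Then a single ranked controller, with $(n(h+r+1)/\tau)^{O(n)}$ nodes per control, guarantees cost $\varepsilon^{r-\tau}$ for all small $\varepsilon$ (Theorem 8). Completeness follows by letting $\tau\to0$ (Corollary 9).

(*ii*) Such a controller can be computed in exponential time, and the corresponding decision problem is EXPTIME-complete (Theorem 10).

(*iii*) In the limit $\tau\to0$, it is undecidable whether the optimal exponent is $0$ or at least $h-2$ (Theorem 12).

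Nothing is assumed about observability or mixing.

Sect. 2 introduces POMDPs with imprecise probabilities. Sect. 3 contains the main construction, which compresses an arbitrary policy. Sect. 4 develops the qualitative theory, and Sect. 5 treats its complexity. Related work and limitations are discussed at the end.

## 2 POMDPs with Imprecise Probabilities

We write the objective as a probability of failure. A POMDP consists of

(P1) states $S=\{1,\dots,n\}$, of which $1$ is initial, and finite sets $U$ of controls and $O$ of observations, and

(P2) for each $i\in S$ and $u\in U$, a distribution $p_{i,u}$ on $\Omega=(S\times O)\cup\{\mathsf{stop},\mathsf{fail}\}$ with $p_{i,u}(\mathsf{stop})>0$.

Both $\mathsf{stop}$ and $\mathsf{fail}$ end the process, and the agent minimizes the probability of $\mathsf{fail}$. This covers discounted problems with nonnegative costs. Scale the costs $c(i,u)$ into $[0,1/2]$, and give $\mathsf{fail}$ and $\mathsf{stop}$ the probabilities $(1-\alpha)c(i,u)$ and $(1-\alpha)(1-c(i,u))$. The failure probability is then $1-\alpha$ times the $\alpha$-discounted cost.

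A *controller* $\pi$ has a countable set of nodes and an initial node. Each node $m$ has a control $u(m)$ and, for each observation $o$, a finitely supported lottery $q_{m,o}$ over next nodes. Taking histories as nodes gives all history-dependent policies. A random choice of control is part of the preceding lottery.

A controller and a POMDP define a *product chain* with vertices $(m,i)$, $(m,o,j)$, $\mathsf{stop}$ and $\mathsf{fail}$. At $(m,i)$ an outcome is drawn from $p_{i,u(m)}$, and the outcome $(j,o)$ leads to $(m,o,j)$. There a node $m'$ is drawn from $q_{m,o}$, which leads to $(m',j)$.

### Distortions

For $C\ge1$, a *$C$-distortion* of a distribution $p$ is a distribution proportional to $w\cdot p$, where $1\le w\le C$. A $C$-distortion of a $C'$-distortion is a $CC'$-distortion. Let $E^C[X]$ be the largest expectation of $X$ under a $C$-distortion. Putting the weight $C$ on the event $X>t$ shows that

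$$E^C[X]\le t\iff C\,E[(X-t)^+]\le E[(t-X)^+].\tag{1}$$

Thus $E^C[X]$ is an expectile [21], and it depends only on the law of $X$. It is monotone and subadditive, and it commutes with adding constants. For a two-stage lottery, $E^C$ is at most the result of applying $E^C$ to each stage in turn. This is because a $C$-distortion of a joint law has $C$-distorted marginals and conditionals.

**Lemma 1** *If all difference quotients of $\varphi$ lie in $[1/A,A]$, and $D\ge CA^2$, then $E^C[\varphi(X)]\le\varphi(E^D[X])$.*

*Proof:* Let $t=E^D[X]$. By (1),
$$C\,E[(\varphi(X)-\varphi(t))^+]\le CA\,E[(X-t)^+]\le A^{-1}E[(t-X)^+]\le E[(\varphi(t)-\varphi(X))^+].$$
Now apply (1) again. □

Let an adversary who sees the whole run replace every draw in the product chain by a $C$-distortion of it. Denote by $J^C(v)$ the largest failure probability it can force from vertex $v$, and by $J^C(\pi)$ this value at the initial vertex. The controller's lotteries are distorted too, for a reason given in Example 3. This makes no difference to deterministic policies.

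Suppose every $C$-distortion of every $p_{i,u}$ stops with probability at least $1/H$. Then the expected number of rounds is at most $H$, and standard dynamic programming gives $J^C(v)=E^C[J^C(v')]$, where $v'$ is the random successor of $v$. It also gives the following bound. Let $y$ be bounded, with $y(\mathsf{stop})\ge0$ and $y(\mathsf{fail})\ge1$. If $E^C[y(v')]\le y(v)+\eta$ at the vertices $(m,i)$, where $\eta\ge0$, and $E^C[y(v')]\le y(v)$ at the vertices $(m,o,j)$, then

$$J^C\le y+H\eta.\tag{2}$$

We also need a classical formula. In a finite absorbing Markov chain, a *forest* selects one outgoing arc at each nonabsorbing vertex without creating a cycle. Its weight is the product of the probabilities of its arcs.

**Lemma 2** (Freidlin and Wentzell [13, Ch. 6, §3]) *The probability of absorption at $w$ from $v$ is the total weight of the forests in which $v$ leads to $w$, divided by the total weight of all forests. Hence, if there are at most $M$ nonabsorbing vertices, changing each transition probability by a factor of at most $A$ changes each absorption probability by a factor of at most $A^{2M}$.*

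## 3 Foundations

Each node of a controller has a vector of $n$ failure probabilities, one per hidden state. Rounding these vectors to a grid incurs an error at every step, so the mesh has to shrink with the horizon. We instead apply a common increasing map to all coordinates. By Lemma 1 this uses up some tolerance, but the amount used does not accumulate over time. The maps will be chosen so that differences between coordinates become sums of a few powers of a base $\Lambda$, which may be very large.

Throughout this section, $\Lambda\ge2$ is real, $K\ge3$ is an integer, and
$$C=\Lambda^K,\qquad B=C^7,\qquad \gamma=C^{7n-K},\qquad\delta=4n\gamma,\qquad F=\{0\}\cup\{\pm\Lambda^k:k\in\mathbb Z\}.$$
For $A\ge1$ put $\langle d\rangle_A=\max\{Ad,\,d/A\}$. This function is increasing and subadditive in $d$ and nondecreasing in $A$. It satisfies $\langle\langle d\rangle_A\rangle_{A'}=\langle d\rangle_{AA'}$.

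### 3.1 Links

A *link* is a pair $(d,g)$, where $d$ is real and the *label* $g\in F$ has the same sign as $d$. Its *price* is
$$P(d,g)=\begin{cases}|g|\,(d/g)^K&\text{if }d>0,\\ 0&\text{if }d=0,\\ |g|\,(g/d)^K&\text{if }d<0.\end{cases}$$
The price compensates for a label that is too low:

$$g+P(d,g)\ge d.\tag{3}$$

Indeed, $P\ge d$ when $0<g<d$, and $P\ge|g|$ when $g<d<0$. The next lemma says that a link can follow a change in $d$ with almost no increase in its expected price.

**Lemma 3** *Let $(d,g)$ be a link and let $|d|,|d'|\le B^{n-1}$. There is a random link $(d',G)$, where $G$ takes at most two values and $|G|\le B^n$, such that*
$$E^C[P(d',G)]\le P(d,g)+\gamma,$$
$$E^C[G+P(d',G)]\le g+P(d,g)+\langle d'-d\rangle_B+\gamma.$$

*Proof:* Write $P=P(d,g)$. Suppose first that

$$g+P+\langle d'-d\rangle_B\ge\langle d'\rangle_{C^2}.\tag{4}$$

Let $G$ be the largest element of $F$ not exceeding $\langle d'\rangle_{C^2}$. Then $G\ge Cd'$ if $d'>0$, and $|G|\le|d'|/C$ if $d'\le0$. Hence $P(d',G)\le|d'|C^{1-K}\le\gamma$, and both claims hold.

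Condition (4) holds when $d=0$ or $g/d\notin[C^{-2},C^2]$. In these cases the definition of $P$ gives $g+P\ge\langle d\rangle_{C^2}$, and subadditivity applies.

It also holds when $d\ne0$ and $\lambda=d'/d\notin(0,2C^2)$. By (3), the left side of (4) is at least $d+\langle d'-d\rangle_B$. This is at least $\langle d'\rangle_B$ if $\lambda\le0$. If $\lambda\ge2C^2$, it is at least $Bd'/2$ for $d>0$, and at least $d'/(2C^2)+d'/B$ for $d<0$.

So assume that $g/d\in[C^{-2},C^2]$ and $0<\lambda<2C^2$. Extend the formula for the price to real labels. Then $P(d',g^*)=P$ for $g^*=g\lambda^e$, where $e=K/(K-1)$ if $d>0$ and $e=K/(K+1)$ if $d<0$. Since $1/2\le e\le3/2$, the quotient $(\lambda^e-1)/(\lambda-1)$ lies between $(1+\sqrt\lambda)^{-1}$ and $1+\sqrt\lambda$ for $\lambda\ne1$. Also $1+\sqrt\lambda\le C^2$. So $g^*-g$ equals $d'-d$ times a number in $[C^{-4},C^4]$, and

$$g^*-g\le\langle d'-d\rangle_{C^4}.\tag{5}$$

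Let $g_-\le g^*<g_+$ be consecutive elements of $F$. Their absolute values are at most $\Lambda|g^*|\le2\Lambda C^4B^{n-1}\le B^n$. Put $a=g^*-g_-$, $b=g_+-g^*$ and $P_\pm=P(d',g_\pm)$. The price decreases with the label, so $P_-\ge P>P_+$. Choose $G\in\{g_-,g_+\}$ with odds
$$\frac{\Pr(G=g_+)}{\Pr(G=g_-)}=C\,\frac{P_--P}{P-P_+}.$$
By (1), $E^C[P(d',G)]\le P$.

On $[g_-,g_+]$ the derivative of $P(d',\cdot)$ varies by a factor of at most $\Lambda^K=C$. The odds are therefore at most $C^2a/b$, and at most $C^3a/b$ after a distortion. Thus
$$E^C[G]\le g_-+(a+b)\frac{C^3a}{C^3a+b}\le\min\{g_-+C^3a,\ g_+-b/C^3\}.$$
Since $g\in F$, either $g\le g_-$ or $g\ge g_+$. Using the first bound in the first case and the second in the second, we get $E^C[G]-g\le\langle g^*-g\rangle_{C^3}$. By (5) this is at most $\langle d'-d\rangle_B$. Subadditivity of $E^C$ finishes the proof. □

### 3.2 Frames

A *frame* $T$ is a rooted tree of depth at most $n$, with a position $\xi_v\in[0,1]$ at each vertex and a link on each edge. The edges leaving the root have depth 1. If the edge from $v$ to its child $w$ has depth $j$, its link is required to have
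$$d=\langle\xi_w-\xi_v\rangle_{B^{j-1}}.$$
The *height* of a vertex $v$ is

$$\theta_v=\xi_{\rm root}+\sum_{e\text{ on the path to }v}(g_e+P_e)+\sum_{\text{other edges }e}P_e,\tag{6}$$

where $g_e$ and $P_e$ are the label and price of $e$. Every price enters every height, so differences of heights involve labels only. The frame defines the map
$$\varphi_T(x)=\min_v\big[\theta_v+\langle x-\xi_v\rangle_{B^n}\big],$$
which we apply to vectors coordinatewise. Its difference quotients lie in $[B^{-n},B^n]$. By (3) we have $\theta_v\ge\xi_v$, and so $\varphi_T(x)\ge x$.

Define a finite set $\Gamma\subset\mathbb R^n$ as follows. Take a rooted tree with at most $2n$ vertices, depth at most $n$, and leaves $1,\dots,n$. Label each edge by $0$ or by an element of $F$ with absolute value in $[\gamma,B^n]$. Let $z(i)$ be the sum of the labels on the path to $i$, and let $\Gamma$ consist of all such vectors $z$. There are $2K^2+3\le3K^2$ possible labels, so
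$$|\Gamma|\le(6nK^2)^{2n}.$$
This bound does not involve $\Lambda$.

**Lemma 4** *For every frame $T$ and every $x\in[0,1]^n$, there is a finite lottery over pairs $(T',Y)$, with $T'$ a frame and $Y\in\Gamma+\mathbb R\mathbf 1$, such that always $\varphi_{T'}(x)\le Y$, and*
$$E^C[Y(i)]\le\varphi_T(x(i))+\delta\qquad(i=1,\dots,n).$$

*Proof:* For each $i$, attach a new leaf $i$ with position $x(i)$ to a vertex $v$ that attains the minimum in $\varphi_T(x(i))$. Give this *temporary* edge the label $\langle x(i)-\xi_v\rangle_{B^n}$ and the price $0$. Formula (6) then assigns the height $\varphi_T(x(i))$ to leaf $i$.

Delete all edges that are not on a path from the root to a new leaf. Then suppress all nonroot vertices with exactly one child. The result is the tree of $T'$. It has at most $n-1$ branching vertices, and hence at most $2n$ vertices and depth at most $n$.

Consider an edge $e$ of depth $j$ in $T'$. It replaces a path $e_1,\dots,e_k$, along which the position changes by $\Delta_1,\dots,\Delta_k$. Its link must have $d'=\langle\sum_l\Delta_l\rangle_{B^{j-1}}$. If $e_1$ is an edge of $T$ of depth exactly $j$, call it *retained* and let $(d,g)$ be its link. Otherwise let $(d,g)=(0,0)$.

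Each edge $e_l$ that is not retained is either temporary or has depth greater than $j$ in $T$. By (3) it satisfies $g_{e_l}+P_{e_l}\ge\langle\Delta_l\rangle_{B^j}$. Summing over these edges and using subadditivity,
$$\langle d'-d\rangle_B\le\sum\langle\Delta_l\rangle_{B^j}\le\sum(g_{e_l}+P_{e_l}).$$
Lemma 3 now supplies a random label $G_e$, with price $P'_e$, such that
$$E^C[P'_e]\le\sum_{l=1}^kP_{e_l}+\gamma,\qquad E^C[G_e+P'_e]\le\sum_{l=1}^k(g_{e_l}+P_{e_l})+\gamma.$$

Draw these labels independently to obtain $T'$, and let $\theta'_i$ be the height of leaf $i$. The deleted edges had nonnegative prices. So (6) and the subadditivity of $E^C$ give $E^C[\theta'_i]\le\varphi_T(x(i))+2n\gamma$. Also $\varphi_{T'}(x(i))\le\theta'_i$.

Finally, let $z\in\Gamma$ be the vector of path sums obtained when the labels of absolute value less than $\gamma$ are counted as $0$. Put $Y=z+(\xi_{\rm root}+\sum_eP'_e+n\gamma)\mathbf 1$. Then $\theta'_i\le Y(i)\le\theta'_i+2n\gamma$, which proves both claims. □

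### 3.3 Certificates

Let $Q=2nB^n+1+\delta$. Consider a set $\mathcal N\subseteq\Gamma\times U$ and, for each $\nu=(z,u)\in\mathcal N$, a vector $y_\nu=z+t_\nu\mathbf 1\in[0,Q]^n$ with $t_\nu\in\delta\mathbb Z$. We call $\nu=(z,u)$ *supported* if there are lotteries $q_o$ on $\mathcal N$ and numbers $W(j,o)\in\delta\mathbb Z\cap[0,Q+\delta]$ such that

$$E^C_{\nu'\sim q_o}[y_{\nu'}(j)]\le W(j,o),\qquad E^C_{\omega\sim p_{i,u}}[W(\omega)]\le y_\nu(i)+3\delta\tag{7}$$

for all $i,j,o$. Here $W(\mathsf{stop})=0$ and $W(\mathsf{fail})=1$. The family $(y_\nu)$ is a *certificate* if every $\nu\in\mathcal N$ is supported.

A certificate defines a controller with node set $\mathcal N$. By (2), when started at $\nu$ this controller satisfies

$$J^C\le y_\nu(1)+3H\delta.\tag{8}$$

**Theorem 5** *Let $D=C^{15n}$. For every controller $\pi$, there is a certificate with a node $\nu$ such that $y_\nu(1)\le J^D(\pi)+2\delta$.*

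*Proof:* For each node $m$ of $\pi$, define $x_m\in[0,1]^n$ by $x_m(i)=J^D(m,i)$. Let $\mathcal N$ consist of the pairs $(z,u)$ such that $\pi$ uses $u$. For $\nu=(z,u)$, let $t_\nu$ be the least $t\in\delta\mathbb Z$ such that
$$z+t\mathbf 1\ge\varphi_T(x_m)\quad\text{for some frame }T\text{ and some node }m\text{ with }u(m)=u.$$
It exists, and $y_\nu\ge0$, because $\varphi_T(x_m)\ge0$. The one-vertex frame at position 1 has $\varphi_T\le1$ on $[0,1]$, and $|z(i)|\le nB^n$. Hence $y_\nu\le Q\mathbf 1$.

Fix a pair $(T,m)$ witnessing $t_\nu$. To define $q_o$, first draw $m'$ from $q_{m,o}$. Then draw $(T',Y)$ from Lemma 4, applied to $T$ and $x_{m'}$. Write $Y=z'+t'\mathbf 1$ and let $\nu'=(z',u(m'))$.

The pair $(T',m')$ shows that $y_{\nu'}\le Y+\delta\mathbf 1$. Since $D\ge CB^{2n}$, Lemmas 4 and 1 give
$$E^C[y_{\nu'}(j)]\le E^C[\varphi_T(x_{m'}(j))]+2\delta\le\varphi_T(J^D(m,o,j))+2\delta.$$
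Let $W(j,o)$ be the left side rounded up to $\delta\mathbb Z$. We have $\varphi_T(0)\ge0$ and $\varphi_T(1)\ge1$, so another use of Lemma 1 gives
$$E^C_{\omega\sim p_{i,u}}[W(\omega)]\le\varphi_T(x_m(i))+3\delta\le y_\nu(i)+3\delta.$$
Thus $\nu$ is supported.

For the last claim, apply Lemma 4 to the vector of the initial node of $\pi$ and the one-vertex frame at position $J^D(\pi)$. The map of this frame fixes $J^D(\pi)$. So some outcome has $Y(1)\le J^D(\pi)+\delta$, and the corresponding node has $y_\nu(1)\le J^D(\pi)+2\delta$. □

## 4 Qualitative POMDPs

### 4.1 Specifications and Ranked Controllers

A *ranking* on a finite set gives each element a rank in $[0,\infty]$, with least rank $0$. An *order-of-magnitude specification* consists of (P1) together with

(Q2) for each $i$ and $u$, a ranking $\psi_{i,u}$ on $\Omega$ whose finite values are integers, and

(Q3) an integer $h\ge1$ such that $\psi_{i,u}(\mathsf{stop})\le h$ for all $i$ and $u$.

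Thus the discount factor may be as close to 1 as $1-\varepsilon^h$. A *ranked controller* is a finite controller whose lotteries are replaced by rankings with rational or infinite values.

A *completion* of a ranking $\psi$ is a family of distributions with probabilities $\Theta(\varepsilon^{\psi})$ as $\varepsilon\to0$, where $\varepsilon^\infty=0$. The embedding of [4] is one completion. The *standard* completion is the one proportional to $\varepsilon^\psi$.

Write $J(\pi;\varepsilon,\tau)$ for $J^C(\pi)$ in the standard completion with $C=\varepsilon^{-\tau}$. In effect, the adversary may move every rank by up to $\tau$. Define
$$V(\varepsilon,\tau)=\inf_\pi J(\pi;\varepsilon,\tau),\qquad\rho(\tau)=\limsup_{\varepsilon\to0}\frac{\log V(\varepsilon,\tau)}{\log\varepsilon},\qquad\rho^*=\lim_{\tau\downarrow0}\rho(\tau).$$
The infimum is over all controllers, which may be infinite and may depend on $\varepsilon$ and $\tau$. The last limit exists in $[0,\infty]$ because $\rho$ is nonincreasing. We call $\rho^*$ the *optimal rank*.

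The product chain of a ranked controller $\pi$ has ranked arcs. Let the rank of a forest be the sum of the ranks of its arcs. Define $\operatorname{rank}(\pi)$ as the least rank of a forest in which the initial vertex leads to $\mathsf{fail}$, minus the least rank of any forest. This definition does not mention $\varepsilon$. Soundness is a direct consequence of the forest formula.

**Theorem 6** *Let $\pi$ be a ranked controller whose product chain has $M$ vertices. Suppose that each arc of rank $k$ is always taken with a probability within a factor $A$ of $\varepsilon^k$, possibly depending on the history. Then the failure probability is within a factor $M^MA^{2M}$ of $\varepsilon^{\operatorname{rank}(\pi)}$.*

*Proof:* Choosing the probabilities is a finite-state decision problem with compact action sets and geometric stopping. So the largest and smallest failure probabilities are attained by stationary choices. Apply Lemma 2 to these, noting that there are at most $M^M$ forests. □

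**Example 1:** A machine is good or broken, starts good, and cannot be observed. Running a good machine breaks it with rank 1. Replacing the machine makes it good. Running a broken machine and replacing a machine both lead to $\mathsf{fail}$ with rank 1, and $\mathsf{stop}$ always has rank 1.

The kappa belief of [4] is $(0,\infty)$ after a replacement, and $(0,1)$ after any positive number of runs. A policy that maps kappa beliefs to controls therefore replaces at least every second step, or never. Either way it has rank 0.

Now take the two-node controller that moves from *run* to *replace* with rank $1/2$ and returns at once. In each cycle it stops with probability $\Theta(\varepsilon^{1/2})$ and fails with probability $\Theta(\varepsilon)$. Its rank is $1/2$. □

### 4.2 Changing the Value of ε

A guarantee at one value of $\varepsilon$ can be carried to other values, provided the tolerance is polynomial in the size of the chain.

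**Lemma 7** *Let $\pi$ be a ranked controller whose product chain has at most $M$ vertices. Let $\sigma,k>0$ and $\varepsilon_2=\varepsilon_1^k$, and suppose $\varepsilon_1^\sigma,\varepsilon_2^\sigma\le M^{-8}$. Then*
$$J(\pi;\varepsilon_2,\sigma/2)\le M^{1+k}\,J(\pi;\varepsilon_1,\sigma)^k.$$

*Proof:* Let $x(v)$ be the worst failure probability from vertex $v$ at $(\varepsilon_1,\sigma)$. List the distinct values of $x$ as $0=a_0<\dots<a_L=1$. When $x(v)=a_l$, put $y(v)=\sum_{i=1}^{l}(a_i-a_{i-1})^k$. Between any two vertices, the differences $\Delta x$ and $\Delta y$ have the same sign, and

$$M^{-k}|\Delta x|^k\le|\Delta y|\le M|\Delta x|^k.\tag{9}$$

Fix a nonterminal vertex, and sum over its outgoing arcs, whose ranks we denote by $\psi$. By (1),
$$\sum\varepsilon_1^{\psi}(\Delta x)^+\le\varepsilon_1^\sigma\sum\varepsilon_1^{\psi}(-\Delta x)^+.$$
Let $\mu$ be the largest term in the sum on the right. Each term on the left is at most $M\varepsilon_1^\sigma\mu$. Raising to the power $k$ and using (9),
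$$\sum\varepsilon_2^\psi(\Delta y)^+\le M^{2+k}\varepsilon_2^\sigma\mu^k\le M^{2+2k}\varepsilon_2^\sigma\sum\varepsilon_2^\psi(-\Delta y)^+.$$
Both $M$ and $M^k$ are at most $\varepsilon_2^{-\sigma/8}$, so $M^{2+2k}\varepsilon_2^\sigma\le\varepsilon_2^{\sigma/2}$. By (1), the function $y/y(\mathsf{fail})$ satisfies the hypothesis of (2) at $(\varepsilon_2,\sigma/2)$, with $\eta=0$. Finally, (9) gives $y(v)\le Mx(v)^k$ and $y(\mathsf{fail})\ge M^{-k}$. □

### 4.3 Completeness

Given $r\ge0$ and $0<\tau\le1$, set
$$\sigma=\frac{\tau}{15n},\qquad K=7n+2+\Big\lceil\frac{h+r}{\sigma}\Big\rceil,\qquad N=|U|\,(6nK^2)^{2n},$$
$$M=nN(|O|+1)+2,\qquad\varepsilon_0=(2^KM^{16})^{-1/\sigma}.\tag{10}$$

**Theorem 8** *Suppose $V(\varepsilon_1,\tau)\le\varepsilon_1^r$ for at least one $\varepsilon_1\le\varepsilon_0$. Then there is a ranked controller $\pi$ with at most $N$ nodes, whose finite ranks are multiples of $\sigma/2$, such that*
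$$J(\pi;\varepsilon,\sigma/4)\le\varepsilon^{r-\sigma}\qquad\text{for every }\varepsilon\le\varepsilon_0.$$
*In particular, $\operatorname{rank}(\pi)\ge r-\sigma$.*

*Proof:* Work in the standard completion at $\varepsilon_1$. Take $C=\varepsilon_1^{-\sigma}$, so that $\Lambda=C^{1/K}\ge2$ and $D=C^{15n}=\varepsilon_1^{-\tau}$. We may take $H=C|\Omega|\varepsilon_1^{-h}$. The choice of $K$ gives $\delta\le4nC^{-2}\varepsilon_1^{h+r}$. Since $C\ge M^{16}$,
$$5H\delta\le20n|\Omega|\,\varepsilon_1^r/C\le\varepsilon_1^r/2.$$

Choose a controller with $J^D\le\frac32\varepsilon_1^r$. Theorem 5 yields a certificate with a node $\nu$ such that

$$y_\nu(1)+3H\delta\le2\varepsilon_1^r.\tag{11}$$

By (8), it defines a controller with at most $N$ nodes and $J^C\le2\varepsilon_1^r$.

Replace each of its lotteries $q$ by the ranking $\log_{\varepsilon_1}(q/\max q)$, rounded down to multiples of $\sigma/2$. Call the result $\pi$. At $\varepsilon_1$, the standard completion of this ranking is a $\sqrt C$-distortion of $q$. Hence $J(\pi;\varepsilon_1,\sigma/2)\le2\varepsilon_1^r$.

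Let $\varepsilon=\varepsilon_1^k\le\varepsilon_0$. Lemma 7, with $\sigma/2$ in place of $\sigma$, gives
$$J(\pi;\varepsilon,\sigma/4)\le M(2M)^k\varepsilon^r.$$
Here $M\le\varepsilon^{-\sigma/16}$ and $(2M)^k\le M^{2k}\le\varepsilon^{-\sigma/8}$, which proves the bound. The claim about the rank follows from Theorem 6. □

**Corollary 9** (Completeness) *For every order-of-magnitude specification,*
$$\rho^*=\sup\{\operatorname{rank}(\pi):\pi\text{ a ranked controller}\}.$$
*Moreover, $\rho^*$ is unchanged if $\limsup$ is replaced by $\liminf$ in its definition.*

*Proof:* Let $\pi$ be a ranked controller whose product chain has $M$ vertices. Theorem 6, with $A=M\varepsilon^{-\tau}$, gives $V(\varepsilon,\tau)=O(\varepsilon^{\operatorname{rank}(\pi)-2M\tau})$. So even the $\liminf$ version of $\rho^*$ is at least $\operatorname{rank}(\pi)$.

Conversely, let $0\le r<\rho^*$. For every small $\tau$ we have $\rho(\tau)>r$, so Theorem 8 gives a ranked controller of rank at least $r-\tau$. □

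The next two examples show that the size bound has the right form, and that distorting the agent's lotteries is necessary.

**Example 2:** Fix integers $k,R\ge1$. The first step stops with rank 0. Otherwise it enters a state $(l,\pm)$, with $1\le l\le k$, and shows a vector $a\in\{1,\dots,R\}^k$; this outcome has rank $R\pm a_l$. The second step shows only $l$. At the third step, the control $u\in\{1,\dots,R\}$ stops with rank 0 and fails with rank $R\mp u$.

Remembering $a$ and playing $u=a_l$ gives rank $r=2R$. With fewer than $R^k$ nodes, two different vectors lead with rank 0 to the same node. For one of them and some $l$, a control $u\ne a_l$ then follows with rank 0, and the rank of the controller is at most $r-1$. Since $n=4k+1$, any rank above $r-1$ requires $(r/2)^{(n-1)/4}$ nodes. □

**Example 3:** The agent must guess a hidden bit $b$. Until it does, $\mathsf{stop}$ and $\mathsf{fail}$ have rank $h$. A second hidden bit $w$ is redrawn at every step. The control $u\in\{0,1\}$ shows either $b$ or $w\oplus u$, each with rank 0.

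In one completion, the observations are independent and equal $b$ with probability $3/4$. The transition probabilities between the nodes of a finite controller then differ by a factor of at most 3 between $b=0$ and $b=1$. By Lemma 2 its failure probability is bounded away from zero, so $\rho^*=0$.

However, suppose $u$ is drawn from an exactly fair coin. Then $w\oplus u$ is exactly fair whatever the adversary does, and each observation has a bias $\Omega(\varepsilon^\tau)$ toward $b$. A majority vote over $\varepsilon^{-3\tau}$ steps fails with probability $O(\varepsilon^{h-4\tau})$. So an exact coin brings back numerical information that the specification leaves out. □

## 5 Computational Issues

### 5.1 Planning with a Given Tolerance

Theorem 8 reduces the qualitative problem to a single numerical problem. In the next statement, the finite ranks and the positive integers $h$, $r$ and $1/\tau$ are written in unary.

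**Theorem 10** *There is an exponential-time algorithm that either outputs a ranked controller of rank at least $r-\tau$, or correctly reports that $V(\varepsilon,\tau)>\varepsilon^r$ for all $\varepsilon\le\varepsilon_0$, and hence that $\rho(\tau)\le r$. Distinguishing $\rho(\tau)>r$ from $\rho^*<r-\tau$ is EXPTIME-complete.*

*Proof:* Let $r'=r-\sigma$ and $\tau'=\sigma/4$, and let primes mark the parameters (10) for $r'$ and $\tau'$. Put $\varepsilon_1=\Lambda^{-K'/\sigma'}$, where $\Lambda$ is the least power of two that makes $\varepsilon_1\le\min\{\varepsilon_0,\varepsilon'_0\}$. We work in the standard completion at $\varepsilon_1$, with $C=\Lambda^{K'}$. All the data are rationals of polynomial length, and $N'$ and $Q/\delta$ are at most exponential.

We first compute a least certificate. Start with $\mathcal N=\Gamma\times U$ and the least $t_\nu\in\delta\mathbb Z$ that make $y_\nu\ge0$. While some $\nu$ is unsupported, increase $t_\nu$ by $\delta$, and delete $\nu$ if $y_\nu$ leaves $[0,Q]^n$.

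Let $(\hat t_\nu)$ be any certificate. Throughout the procedure its nodes remain present and satisfy $t_\nu\le\hat t_\nu$. Indeed, as long as this holds, monotonicity of (7) shows that a node with $t_\nu=\hat t_\nu$ is supported.

The procedure makes at most exponentially many updates. To test support, enumerate the exponentially many choices of $W$. For fixed $W$, (1) turns (7) into linear inequalities in the lotteries $q_o$. So the total time is exponential.

Now check whether some node satisfies (11), with $r'$ in place of $r$. If so, the rest of the proof of Theorem 8 produces a ranked controller of rank at least $r'-\sigma'\ge r-\tau$. If not, then $V(\varepsilon_1,\tau')>\varepsilon_1^{r'}$. This contradicts the conclusion of Theorem 8 for $r$ and $\tau$, so its hypothesis is false, as reported.

For hardness, we use the fact that it is EXPTIME-complete to decide whether a POMDP has a policy that almost surely avoids a given set of states [6]. Give every possible transition rank 0 and $\mathsf{stop}$ rank 1, and let the unsafe states fail with rank 0. If a safe policy exists, then $\rho(\tau)=\infty$.

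Otherwise, the subset construction shows that every deterministic policy has a possible run that reaches an unsafe state within $2^n$ steps. In the standard completion, every policy then fails with probability at least $|\Omega|^{-2^n-1}$, and so $\rho^*=0$. Take $r=1$ and $\tau=1/2$. □

### 5.2 The Optimal Rank Is Not Computable

When no tolerance is given, the agent can use arbitrarily small fractional ranks as registers. We exploit this to simulate a two-counter machine. It is undecidable whether such a machine halts when started with empty counters [20].

A *path* is a sequence of instructions that follows the control flow from the initial label to the halting label. Each instruction increments a counter, asserts that a counter is zero, or asserts that it is positive and decrements it. A path is *valid* if all its assertions are true.

To a path of length $m$ we associate variables $s$ and $t_{k,j}$, for $0\le k\le m$ and $j\in\{0,1,2\}$. Let $\mu_{k,j}$ be 8 if instruction $k$ increments counter $j$, be 2 if it decrements it, and be 4 otherwise. In particular $\mu_{k,0}=4$. The *checks* are the following linear forms:

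(C1) initially, $\pm(t_{0,j}-20s)$ for each $j$;

(C2) for instruction $k$, $\pm(t_{k,j}-\mu_{k,j}t_{k-1,j})$ for each $j$; and

(C3) for instruction $k$, the form $t_{k-1,0}-t_{k-1,j}$ if it asserts that counter $j$ is zero, or $t_{k-1,j}-2t_{k-1,0}$ if it decrements counter $j$.

**Lemma 11** *If the path is valid, some positive values of the variables make all checks nonnegative. If it is invalid, then for all real values of the variables some check is at most $-s$.*

*Proof:* Let $c_{k,j}$ be the net change of counter $j$ after $k$ instructions, with $c_{k,0}=0$. Put $\hat t_{k,j}=20s\,4^k2^{c_{k,j}}$. These values prove the first claim.

Suppose all checks exceed $-s$. Then $s>0$ by (C1). Since $\hat t_{k,j}\ge20s\,2^k$, (C1) and (C2) give
$$|t_{k,j}/\hat t_{k,j}-1|<\sum_{l\ge0}2^{-l}/20=1/10.$$
By (C3), a decrement at counter value $c$ forces $1.1\cdot2^c>1.75$, so $c\ge1$. Hence the counters stay nonnegative. A zero assertion forces $0.9\cdot2^c<1.15$, so $c=0$. The path is therefore valid. □

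**Theorem 12** *Fix $h\ge3$. No algorithm distinguishes the specifications with $\rho^*=0$ from those with $\rho^*\ge h-2$.*

*Proof:* Given a machine, we build the following task. The first step draws a hidden bit $b$, both values having rank 0. The agent then performs *trials* and eventually guesses $b$. A right guess stops with rank 0, and a wrong guess fails with rank 0. Apart from this, $\mathsf{stop}$ and $\mathsf{fail}$ have rank $h$ at every step.

In a trial, the agent uses its controls to spell a path. It also plays one nonempty, delimited block of *wait* controls for each variable, in the order $s,t_{0,0},t_{0,1},t_{0,2},t_{1,0},\dots$. Instruction $k$ is spelled just before the block of $t_{k-1,0}$. The state tracks this syntax, and a violation fails with rank 0.

During a block, the state holds some number $e$ of hidden switches, initially off. At each wait, each switch that is off turns on with rank 1, and these ranks add. A trial is *passed* if it has not been *spoiled* and every block ends with all its switches on. The only informative observation comes at the end of a trial, and tells whether it was passed.

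The number $e$ is determined by a hidden mode, drawn at the start of the trial. If $b=1$, the mode is *audit* or *reference*. If $b=0$, the mode is *audit* or the trial is spoiled. Call the start of the trial and the spelling of each instruction a *choice point*.

- In reference mode, $e=20$ for the block of $s$, and $e=21$ for all other blocks. At each choice point the trial may be spoiled.
- In audit mode, as long as no check has been selected, each choice point either selects one of its at most seven checks or postpones. The number $e$ is 21 plus the coefficient of the block's variable in the selected check, if any. A trial in which no check is selected is spoiled.

All these alternatives have rank 0. Each check is selected before its variables appear and involves only the next few blocks, so finitely many states suffice. Write $\Sigma$ for 21 times the sum of all the variables.

*Suppose the machine does not halt.* By Corollary 9 it is enough to show that every ranked controller has rank 0. By Theorem 6 we may use any completion.

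Let $\mathsf{stop}$ and $\mathsf{fail}$ have probability $\varepsilon^h$ wherever their rank is $h$. Conditionally on continuing, let the switches turn on independently with probability $\varepsilon$, and let a reference trial survive each choice point with probability $1/8$. Let all other choices be uniform.

A block of $T$ waits defines a value $t$ for its variable through $\varepsilon^t=1-(1-\varepsilon)^T$. All its switches turn on with probability exactly $\varepsilon^{et}$. Thus, for any completed trial, the probabilities of passing in the two modes satisfy
$$p_{\rm ref}=8^{-m-1}\varepsilon^{\Sigma-s},\qquad p_{\rm aud}\ge8^{-m-1}\varepsilon^{\Sigma+L}\quad\text{for every check }L.$$
Lemma 11 gives $p_{\rm ref}\le p_{\rm aud}$. The trial is passed with probability $p_{\rm aud}/2$ if $b=0$, and $(p_{\rm aud}+p_{\rm ref})/2$ if $b=1$. Since $p_{\rm ref}\le1/8$, each of the two results has a likelihood ratio in $[1/2,2]$.

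Observe a ranked controller with $N$ nodes only between trials. This gives a chain with three absorbing outcomes: guess 0, guess 1, and ending without a guess. Its transition probabilities for $b=0$ and $b=1$ differ by a factor of at most 2. By Lemma 2, the probability of not guessing correctly is at least $4^{-N}/2$. In that event the process fails with probability at least $1/2$. So the rank is 0.

*Suppose the machine halts.* Take its valid path and the positive values from Lemma 11, scaled so that $\Sigma\le1/2$. In every trial, play $T=\lceil\varepsilon^{t-1}\rceil$ waits for a variable of value $t$. Let $\tau$ be smaller than all these values.

Under tolerance $\tau$, an outcome of rank $k$ has probability between $\varepsilon^{k+\tau}/|\Omega|$ and $\varepsilon^{k-\tau}$. There are $\Theta(T^e)$ schedules for turning on $e$ switches, and $T\varepsilon^{1-\tau}\to0$. So a block succeeds with probability $\varepsilon^{et\pm O(\tau)}$. The numbers of blocks and choice points are fixed. Hence, for small enough $\tau$ and then small enough $\varepsilon$, and whatever the past, a trial is passed with probability
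$$\text{at least }\varepsilon^{\Sigma-3s/4}\ \text{ if }b=1,\qquad\text{at most }\varepsilon^{\Sigma-s/4}\ \text{ if }b=0.$$

Perform $\lceil4h/s\rceil$ batches of $\lceil\varepsilon^{-\Sigma+s/2}\rceil$ trials. Guess 1 if and only if every batch contains a pass. The probability of a wrong guess is $O(\varepsilon^h)$ if $b=0$, and $O(\exp(-\varepsilon^{-s/4}))$ if $b=1$. The policy takes $O(\varepsilon^{-3/2})$ steps, so it fails before guessing with probability $O(\varepsilon^{h-3/2-\tau})$. Therefore $\rho^*\ge\rho(\tau)\ge h-2$. □

The rank of a given controller is computable, so Corollary 9 makes $\rho^*$ the limit of a computable nondecreasing sequence. Theorem 12 shows that there is no computable rate for this convergence.

## 6 Discussion

Order-of-magnitude specifications of POMDPs are due to Bonet and Pearl [4], who built on the work of Spohn [24] and Wilson [26]. Darwiche and Goldszmidt [11] studied how kappa reasoning relates to probabilities at a concrete value of $\varepsilon$. Theorem 8 gives an explicit range of $\varepsilon$ in which the two agree for planning.

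The insensitivity of finite Markov chains to relative errors is classical [13], and Solan [23] used it for fully observable processes and games. Soundness is an instance of this fact. The difficulty under partial observation is that a policy's memory may grow with $1/\varepsilon$, and the fact then gives no control.

Finite automata with rare random transitions go back to Hellman and Cover [14]. Their bound on hypothesis testing with finite memory is the argument used in Example 3 and Theorem 12. Asadi, Chatterjee, Saona and Shafiee [3] use ranked policies as witnesses for limit-sure reachability when the memory is fixed in advance. Chatterjee, Saona and Ziliotto [7] prove that finite memory is nearly optimal for long-run averages in each numerical POMDP. Kutay, Eryilmaz and Shroff [17] study the tradeoff between memory and performance. These results concern a fixed model, whereas Theorem 8 provides one controller for a family of models with unbounded horizons.

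POMDPs with imprecise parameters are studied in [15] and [10]. Our adversary follows the dynamic semantics described in [5], and our imprecise coins are those of Santha and Vazirani [22]. Certificates are self-generating sets of value vectors in the sense of [25, 1]. To our knowledge, the frames of Sect. 3 and the transfer in Lemma 7 are new.

Undecidability is known for probabilistic planning with given numbers [19] and with fixed but unknown numbers [12]. Those proofs depend on exact relations between probabilities, which are not available here. Our reduction borrows the auditing of a counter machine from weighted automata [16, 2], and amplification by repeated trials from Condon and Lipton [9]. The contrast between Theorems 10 and 12 parallels the one between approximate and exact comparison of distance automata [8].

The theory has limits. It treats nonnegative costs and only their leading order, and the unknown numbers may vary during a run. It also requires a horizon bounded by a power of $1/\varepsilon$. We do not know whether completeness holds for undiscounted reachability with no such bound.

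In summary, long-horizon POMDPs admit a sound and complete class of qualitative plans. Finite ranked controllers approach every order of magnitude that can be guaranteed from the ranks. They can be computed in exponential time once a tolerance on the ranks is stated, and no algorithm can dispense with that tolerance.

## References

[1] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[2] S. Almagor, U. Boker, and O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.

[3] A. Asadi, K. Chatterjee, R. Saona, and A. Shafiee. Limit-sure reachability for small memory policies in POMDPs is NP-complete. arXiv:2412.00941.

[4] B. Bonet and J. Pearl. Qualitative MDPs and POMDPs: An order-of-magnitude approximation. *UAI*, 2002. arXiv:1301.0557.

[5] E. M. Bovy, M. Suilen, S. Junges, and N. Jansen. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. *IJCAI*, 2024.

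[6] K. Chatterjee, L. Doyen, and T. A. Henzinger. Qualitative analysis of partially-observable Markov decision processes. *MFCS*, 2010.

[7] K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 2022. arXiv:1904.13360.

[8] T. Colcombet and L. Daviaud. Approximate comparison of distance automata. *STACS*, 2013.

[9] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[10] M. Cubuktepe, N. Jansen, S. Junges, A. Marandi, M. Suilen, and U. Topcu. Robust finite-state controllers for uncertain POMDPs. *AAAI*, 2021.

[11] A. Darwiche and M. Goldszmidt. On the relation between kappa calculus and probabilistic reasoning. *UAI*, 1994.

[12] N. Fijalkow, H. Gimbert, F. Horn, and Y. Oualhadj. Two recursively inseparable problems for probabilistic automata. *MFCS*, 2014.

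[13] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[14] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.

[15] H. Itoh and K. Nakamura. Partially observable Markov decision processes with imprecise parameters. *Artificial Intelligence*, 2007.

[16] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, 1994.

[17] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

[18] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.

[19] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

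[20] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[21] W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.

[22] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 1986.

[23] E. Solan. Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 2003.

[24] W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, 1988.

[25] R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 1973.

[26] N. Wilson. An order of magnitude calculus. *UAI*, 1995.
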